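\documentclass[a4paper]{article}
\usepackage[totalwidth=480pt,totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\util}{\mathrm{util}}
\newcommand{\egal}{\mathrm{egal}}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\eCC}{\mathrm{eCC}}
\newcommand{\AppCC}{\mathrm{AppCC}}
\newcommand{\trCC}{\mathrm{trCC}^{\gamma}}
\newcommand{\App}{\mathrm{App}}
\newcommand{\Borda}{\mathrm{Borda}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\SCE}[2]{\ensuremath{#1}-\ensuremath{#2}-\textup{SCE}}
\newcommand{\Os}{\mathcal{O}^{\star}}
\newcommand{\app}{$\bigstar$}

\title{A Complexity Dichotomy for Electing\\ Successive Committees with Few Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

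\begin{document}
\maketitle

\begin{abstract}
In a \emph{successive committee election} we choose a sequence of committees in
which every candidate serves at most one term of bounded length. Jain and
Kaczmarczyk (IJCAI-25) left open the complexity of this task parameterized by the
number $n$ of voters. We classify all the variants that they study. For
Chamberlin--Courant scores on rankings, the answer depends on whether voters and
time steps are aggregated in the same way. If both are summed, or both are
minimized over, then the problem is fixed-parameter tractable, with no bound on
the committee size, the term limit, or the time horizon. If a sum is combined with
a minimum, then it is polynomial-time solvable for two voters and NP-hard for
three. The approval-based variants are fixed-parameter tractable, and the
egalitarian Borda variant is NP-hard for two voters. Our fixed-parameter algorithms
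for Chamberlin--Courant scores take $2^{2^{O(n)}}$ time up to polynomial factors.
Under the Exponential Time Hypothesis, this cannot be improved to $2^{2^{o(n)}}$.
\end{abstract}

\section{Introduction}

A museum owns hundreds of prints and shows a few of them each week. Light damages
the prints, so each may leave storage only once, for at most four weeks in a row.
The museum's three curators rank the collection, and each of them judges a display
by her favorite print in it. They could plan the year so as to maximize their total
satisfaction. They could also, for fairness, count only the least satisfied curator
in each week. With just three opinions to reconcile, both tasks look easy. We show
that the first one is, and that the second one is NP-hard.

Both tasks are \emph{successive committee elections}, a model due to Bredereck,
Kaczmarczyk, and Niedermeier~\cite{BKN}, who proved most of its variants NP-hard for
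committees of size three. Jain and Kaczmarczyk~\cite{JK} then gave parameterized
algorithms for few candidates, and for short series of constant-size committees.
Neither case covers a small jury that schedules a large pool far ahead. The natural
parameter there is the number~$n$ of voters, which they proposed for future work.

For a \emph{single} Chamberlin--Courant committee this parameter is well
understood. Betzler, Slinko, and Uhlmann~\cite{BSU} try every partition of the
voters and match its parts to candidates. A series, however, needs one partition
per time step, and a candidate may represent different voters during one term.
Nor can candidates be grouped into a few types, because even one ranking
distinguishes all of them.

We settle the question, as summarized in Table~\ref{tab} and
Theorem~\ref{thm:main}. Specifically, (1)~we give a fixed-parameter algorithm for
utilitarian Chamberlin--Courant series that allows arbitrary integer utilities,
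committee sizes, term limits, and horizons, (2)~we show that its double-exponential
dependence on~$n$ is necessary under the Exponential Time Hypothesis, and (3)~we
show that, for rankings, combining a sum with a minimum makes Chamberlin--Courant
series NP-hard for three voters, while two voters admit a polynomial-time
algorithm. Our main hardness result concerns the curators' second task. It is the
sum over time that creates the difficulty: the same committee score is
fixed-parameter tractable when only the worst week counts. Both mixed variants
still admit approximation schemes parameterized by $n$ and the accuracy.

Some related models let the votes change over time~\cite{BFK,DFB,Teh}; see the
survey~\cite{EOT}. The closest result is by Deltl, Fluschnik, and
Bredereck~\cite{DFB}, who obtain fixed-parameter tractability for the number of
voters by integer programming. Their voters nominate one candidate per step and
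there are no term limits, so they can assume that there are at most $n$ candidates.
In our setting, the number of candidates that must be elected grows with the horizon.

Our proofs also use ideas from outside temporal voting. Fixing how often each of a
few patterns occurs and then solving an assignment problem is known from geometric
optimization~\cite{BFJ,CKW}. Mixed integer programs with few integer variables have
been applied to elections~\cite{BFN}, and grouping \emph{binary} vectors of fixed
dimension to minimize the sum of coordinatewise maxima takes polynomial
time~\cite{DCS}. To handle overlapping terms, we add a theorem of Kopczy\'nski and
To on finite automata~\cite{KT,To}. Our main reduction routes information through
two order-preserving maps, in the spirit of queue layouts of graph
subdivisions~\cite{DW}.

\begin{table}[t]
\centering
\begin{tabular}{lllll}
\toprule
score $\beta$ & \multicolumn{2}{l}{sum over time ($\util$)} &
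\multicolumn{2}{l}{minimum over time ($\egal$)}\\
\midrule
$\CC$ & $2^{2^{\Theta(n)}}$ & Cor.~\ref{cor:fpt}, Thm.~\ref{thm:eth}
 & NP-hard for $n=3$ & Thm.~\ref{thm:egalhard}\\
$\eCC$ & NP-hard for $n=3$ & Thm.~\ref{thm:hard}
 & $2^{2^{\Theta(n)}}$ & Cor.~\ref{cor:fpt}, Thm.~\ref{thm:eth}\\
$\AppCC$, $\trCC$ & $2^{2^{\Theta(n)}}$ & Cor.~\ref{cor:fpt}, Thm.~\ref{thm:eth}
 & $2^{2^{\Theta(n)}}$ & Cor.~\ref{cor:fpt}, Thm.~\ref{thm:eth}\\
$\App$ & polynomial & \cite{BKN} & $2^{O(n^2\log n)}$ & Prop.~\ref{prop:app}\\
weakly separable & polynomial & \cite{BKN}
 & NP-hard for $n=2$ (Borda) & Thm.~\ref{thm:egalhard}\\
\bottomrule
\end{tabular}
\caption{Successive committee elections with $n$ voters. Running times omit
polynomial factors. The lower bounds in the entries $2^{2^{\Theta(n)}}$ assume the
Exponential Time Hypothesis.}\label{tab}
\end{table}

\section{Preliminaries}

We write $[x]=\{1,\dots,x\}$. An election has a set $C$ of $m$ candidates and a set
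$V=[n]$ of voters. In an \emph{ordinal} election, voter $i$ ranks all candidates
strictly, and $\pos_i(c)$ is the position of $c$, with position~$1$ the best. Her
utility for $c$ is $u_i(c)=m-\pos_i(c)$. For these and any other utilities, we put
$u_i(W)=\max_{c\in W}u_i(c)$ for nonempty $W\subseteq C$. In an \emph{approval}
election, each voter approves a set of candidates, and $W$ \emph{covers} her if it
contains one of them.

\paragraph{Fixed-Parameter Tractability.}
The notation $\Os$ hides a polynomial in the input size whose degree does not
depend on the parameter. A problem is fixed-parameter tractable for $n$ if it is
solvable in time $\Os(g(n))$ for a computable function~$g$. NP-hardness for a
constant $n$ rules this out unless $\mathrm{P}=\mathrm{NP}$. The Exponential Time
Hypothesis (ETH) implies that 3-SAT with $N$ variables has no
$\Os(2^{o(N)})$-time algorithm.

\paragraph{Committee Scoring Functions.}
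We use the scores of~\cite{BKN,JK}. For rankings, the utilitarian and egalitarian
Chamberlin--Courant scores are
\[
 \CC(W)=\sum_{i\in V}u_i(W)\qquad\text{and}\qquad \eCC(W)=\min_{i\in V}u_i(W).
\]
A \emph{weakly separable} score has the form
$\sum_{i\in V}\sum_{c\in W}\phi(\pos_i(c))$, and $\phi(x)=m-x$ gives $\Borda$. For
approvals, $\AppCC(W)$ is the number of covered voters, and $\App(W)$ is the total
number of approvals of the members of~$W$. For a fixed rational $\gamma\in(0,1]$,
the score $\trCC(W)$ is $1$ if $W$ covers at least $\gamma n$ voters, and $0$
otherwise.

\paragraph{Committee Series Quality.}
A series $(W_1,\dots,W_\tau)$ of size-$k$ committees is \emph{feasible} for the
term limit~$f$ if, for each candidate $c$, the set $\{t:c\in W_t\}$ is a possibly
empty interval of at most $f$ time steps. Given a score $\beta$, its $\util$ quality
is $\sum_t\beta(W_t)$ and its $\egal$ quality is $\min_t\beta(W_t)$.

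\paragraph{Central Problem.}
For $\alpha\in\{\util,\egal\}$ and a score $\beta$, we study the following problem.
\begin{quote}
$\alpha$-$\beta$-\textsc{Successive Committees Election} (\SCE{\alpha}{\beta})\\
\textbf{Input:} An election, positive integers $k,f,\tau$, and an integer $\eta$.\\
\textbf{Question:} Does some feasible series of $\tau$ size-$k$ committees have
$\alpha$ quality at least $\eta$ under $\beta$?
\end{quote}
Throughout, we write
\[
 \tau=qf+r\qquad\text{with } q\ge0\text{ and }1\le r\le f .
\]
In a feasible series, $W_1,W_{f+1},\dots,W_{qf+1}$ are pairwise disjoint. Conversely,
any $q+1$ disjoint committees can be repeated to form a feasible series. Hence we
always assume $m\ge k(q+1)$. For the same reason, \SCE{\egal}{\beta} asks exactly for
$q+1$ disjoint committees of score at least~$\eta$ each~\cite[Lemma~1]{BKN}.

We can now state our classification. The two remaining variants, with $\util$
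quality and either $\App$ or a weakly separable score, are polynomial-time
solvable~\cite{BKN}.

\begin{theorem}\label{thm:main}
Let $k$, $f$, and $\tau$ be part of the input.
\begin{enumerate}
\item[(a)] The problems \SCE{\util}{\CC}, \SCE{\egal}{\eCC}, \SCE{\alpha}{\AppCC}, and
\SCE{\alpha}{\trCC}, for both choices of $\alpha$, are solvable in time
$\Os(2^{2^{O(n)}})$. Under ETH, none of them is solvable in time
$\Os(2^{2^{o(n)}})$, even for $k=4$ and $f=1$.
\item[(b)] \SCE{\egal}{\App} is solvable in time $\Os(2^{O(n^2\log n)})$.
\item[(c)] \SCE{\util}{\eCC} and \SCE{\egal}{\CC} are polynomial-time solvable for
$n\le2$ and NP-hard for $n=3$. \SCE{\egal}{\Borda} is NP-hard for $n=2$. These
hardness results hold for $k=3$ and $f=1$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:fpt} proves (a) and (b), and Section~\ref{sec:mixed} proves (c).
Results marked with \app{} are proved in the appendix.

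\section{The Case of Uniform Aggregation or Approval Ballots}\label{sec:fpt}

One algorithm handles all six problems in Theorem~\ref{thm:main}(a). It works for
the following class of scores.

\begin{definition}
A \emph{representation score} is given by integer utilities $u_i(c)$ and a bonus
function $b\colon2^V\to\mathbb{Z}$, with all numbers in binary. It assigns to a
nonempty set $W\subseteq C$ the value
\[
 \beta(W)=\max_{U\subseteq V}\Big(b(U)+\sum_{i\in U}u_i(W)\Big).
\]
\end{definition}

Taking $b=0$ gives $\CC$, with any nonnegative utilities. Every nonnegative,
nondecreasing integer function $b$ of the set of covered voters is also a
representation score. To see this, let $u_i(c)=0$ if $i$ approves $c$, and
$u_i(c)=-b(V)$ otherwise. A set $U$ that contains an uncovered voter then has value
at most $0$, so the set of covered voters attains the maximum.

\begin{theorem}\label{thm:fpt}
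For representation scores $\beta$, \SCE{\util}{\beta} is solvable in time
$\Os(2^{2^{O(n)}})$.
\end{theorem}

We first simplify the time structure. A \emph{chain} is a sequence
$(X_1,\dots,X_{2q+1})$ of nonempty sets such that $X_s\cap X_t=\emptyset$ whenever
$|s-t|\ge2$. It is a \emph{$k$-chain} if all its sets have size~$k$. The \emph{value}
of a chain of candidate sets is $\sum_t\omega_t\beta(X_t)$, where $\omega_t=r$ for odd
$t$ and $\omega_t=f-r$ for even~$t$.

\begin{lemma}\label{lem:chain}
For every score $\beta$, the maximum $\util$ quality of a feasible series equals the
maximum value of a $k$-chain.
\end{lemma}
\begin{proof}
Given a $k$-chain, repeat each $X_t$ exactly $\omega_t$ times. This gives
$(q+1)r+q(f-r)=\tau$ committees. A candidate lies in at most two sets of the chain,
which are adjacent, so the series is feasible. Its quality is the value of the chain.

Conversely, take a feasible series. Choose $a\in[r]$ maximizing
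$\sum_{j=0}^{q}\beta(W_{jf+a})$. If $r<f$, choose $a'\in\{r+1,\dots,f\}$ maximizing
$\sum_{j=0}^{q-1}\beta(W_{jf+a'})$; otherwise let $a'=a$. In the sequence
\[
 W_a,\ W_{a'},\ W_{f+a},\ W_{f+a'},\ \dots,\ W_{qf+a},
\]
nonadjacent entries are at least $f$ time steps apart, so it is a $k$-chain. Grouping
the time steps by their residue modulo $f$ shows that its value is at least the
quality of the series.
\end{proof}

The next lemma will let us bound the committee size, even if there are no
candidates to spare.

\begin{lemma}\label{lem:pad}
Let $k\ge2n$ and $m\ge k(q+1)$. Given a chain $(Y_t)$ of candidate sets of size at
most $n$, one can find in polynomial time a $k$-chain $(X_t)$ with
$Y_t\subseteq X_t\subseteq C$ for all $t$.
\end{lemma}
\begin{proof}
Let $Z_0=\emptyset$, and let $Z_t$ consist of the candidates that appear for the
first time in $Y_t$. The sets $Z_0,\dots,Z_{2q+1}$ are disjoint and have size at most
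$n$, and $Y_t\subseteq Z_{t-1}\cup Z_t$. Add unused candidates until $|Z_t|=n$ for even
$t$ and $|Z_t|=k-n$ for odd $t$. This takes $k(q+1)\le m$ candidates in total. Now set
$X_t=Z_{t-1}\cup Z_t$.
\end{proof}

We use two known results. The \emph{Parikh vector} of a word counts the occurrences
of each letter. A \emph{linear set with $p$ generators} is a set
$\{g_0+\sum_{j=1}^p\lambda_jg_j:\lambda\in\mathbb{Z}_{\ge0}^p\}$, where the $g_j$ are
nonnegative integer vectors.

\begin{proposition}[{\cite[Theorem~4.1]{To}; see also \cite{KT}}]\label{prop:parikh}
Given a nondeterministic finite automaton with $N$ states over $d$ letters, one can
write the set of Parikh vectors of its accepted words as a union of linear sets, each
with at most $d$ generators, in time $2^{O(d^2\log(dN))}$.
\end{proposition}

\begin{proposition}[{\cite[Section~5]{Len}; see also \cite{Kan,BFN}}]\label{prop:milp}
For a mixed integer linear program with $p$ integer variables and any number of real
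variables, one can find a feasible point, or decide that none exists, in time
$\Os(2^{p^{O(1)}})$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:fpt}]
By Lemma~\ref{lem:chain}, we seek a $k$-chain of value at least $\eta$. A
representation score is monotone, and every committee has a nonempty subset of size
at most $n$ with the same score. By Lemma~\ref{lem:pad}, for $k\ge2n$ the optimum is
therefore the best value of a chain with sets of size at most $n$. It does not depend
on $k$, and solutions can be converted by shrinking and padding. So we assume
$k\le2n$.

We describe chains without naming their members, compress the set of all such
descriptions, and then choose a description and the members together.

\paragraph{Plans.}
A \emph{plan} is a $k$-chain $(P_1,\dots,P_{2q+1})$ of abstract placeholders together
with, for every~$t$, pairwise disjoint and possibly empty voter sets $V_t(p)$ for
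$p\in P_t$. We think of $V_t(p)$ as the voters whom $p$ represents at index $t$, and we
put $U_t=\bigcup_{p\in P_t}V_t(p)$.

A placeholder occurs at no more than one odd index and one even index. Its
\emph{role} is the pair $(S,T)$ of its voter sets at the odd and at the even index,
with $\emptyset$ for an index that is missing. The profit of candidate $c$ in this role
is
\[
 w(c,(S,T))=r\sum_{i\in S}u_i(c)+(f-r)\sum_{i\in T}u_i(c).
\]
An injection $\sigma$ from the placeholders to $C$ turns the plan into a $k$-chain of
value at least
\begin{equation}\label{eq:value}
 \sum_p w(\sigma(p),\mathrm{role}(p))+\sum_t\omega_t\,b(U_t).
\end{equation}
Every $k$-chain arises in this way with equality: choose each $U_t$ optimally and
assign each voter in $U_t$ to a favorite member of $X_t$. So we must
maximize~\eqref{eq:value} over all plans and injections.

The \emph{census} of a plan is the following vector $(x,y)$. For each role $\rho$, the
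entry $x_\rho$ counts the placeholders with role $\rho$. For each
$\pi\in\{\mathrm{odd},\mathrm{even}\}$ and $U\subseteq V$, the entry $y_{\pi,U}$ counts the
indices $t$ of parity $\pi$ with $U_t=U$. A census has $d=4^n+2^{n+1}$ entries. The
maximum of~\eqref{eq:value} over $\sigma$ depends on the plan only through its census.

\paragraph{Describing All Censuses.}
We build an automaton that generates plans from left to right. Its letters are the
$d$ coordinates of a census. A state is a pair $(\pi,L)$, where $\pi$ is a parity and $L$
is a list of at most $k$ pairwise disjoint voter sets. It means that the next index $t$
has parity $\pi$ and that $L$ lists the sets $V_{t-1}(p)$ for $p\in P_{t-1}\cap P_t$.

A transition from $(\pi,L)$ chooses a list of $k$ pairwise disjoint voter sets, with
union $U$ say. The first $|L|$ sets go to the continuing placeholders, which then
retire. The other sets go to new placeholders, and the transition chooses which of
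these retire at once. The sets of those that stay form a list $L'$. The transition
reads the roles of all retiring placeholders, followed by the letter $(\pi,U)$. It ends
in the state with the opposite parity and the list $L'$. The initial state is
$(\mathrm{odd},())$ and the final state is $(\mathrm{even},())$.

An accepting run with $2q+1$ transitions describes a plan, and every plan is described
by such a run. The role of each placeholder is read once, when it retires. Hence the
censuses are exactly the Parikh vectors $(x,y)$ of accepted words that satisfy
$\sum_{\pi,U}y_{\pi,U}=2q+1$.

There are at most $2(k+1)^{n+1}$ states. Each has at most $2^k(k+1)^n$ transitions, and
each transition reads between $1$ and $k+1$ letters. As $k\le2n$, subdividing the
transitions gives an ordinary automaton with $2^{O(n^2)}$ states.
Proposition~\ref{prop:parikh} now produces, in time $2^{2^{O(n)}}$, a list of linear sets
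with at most $d$ generators each.

\paragraph{Finding a Solution.}
For each linear set in the list, we solve the following system in integer variables
$\lambda_j\ge0$ and real variables $z_{c,\rho}\ge0$, where $(x,y)$ abbreviates
$g_0+\sum_j\lambda_jg_j$:
\begin{gather*}
 \sum_{\pi,U}y_{\pi,U}=2q+1,\qquad
 \sum_{c}z_{c,\rho}=x_\rho\ \text{ for all }\rho,\qquad
 \sum_{\rho}z_{c,\rho}\le1\ \text{ for all }c,\\
 \sum_{c,\rho}w(c,\rho)\,z_{c,\rho}
 +\sum_U b(U)\big(r\,y_{\mathrm{odd},U}+(f-r)\,y_{\mathrm{even},U}\big)\ge\eta .
\end{gather*}
A plan and an injection for which~\eqref{eq:value} is at least $\eta$ give a solution of
one of these systems. Conversely, take a solution and fix its $\lambda$. Then $(x,y)$ is
the census of a plan. The constraints on $z$ in the first line define a bipartite
transportation polytope with integer data, and such a polytope has integral vertices.
Maximizing the profit over it gives an integral $z$ that still satisfies the last
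inequality. This $z$ is the required injection.

There are $2^{2^{O(n)}}$ systems, each with at most $d=2^{O(n)}$ integer variables, so
Proposition~\ref{prop:milp} gives the claimed running time.
\end{proof}

\begin{corollary}\label{cor:fpt}
The six problems in Theorem~\ref{thm:main}(a) are solvable in time
$\Os(2^{2^{O(n)}})$.
\end{corollary}
\begin{proof}
The three utilitarian problems have representation scores. For \SCE{\egal}{\eCC}, let
voter $i$ approve $c$ if $u_i(c)\ge\eta$. In all three egalitarian problems, the
indicator of $\beta(W)\ge\eta$ is then a nondecreasing function of the set of covered
voters. Apply Theorem~\ref{thm:fpt} to this indicator, with term limit $1$ and with
horizon and target both equal to $q+1$.
\end{proof}

A single Chamberlin--Courant committee can be found in time $\Os(n^n)$~\cite{BSU}. For
a series, the second exponential cannot be avoided under ETH.

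\begin{theorem}[\app]\label{thm:eth}
The six problems in Theorem~\ref{thm:main}(a) are NP-hard for $k=4$, $f=1$, and
$n=O(\log m)$. Under ETH, none of them is solvable in time $\Os(2^{2^{o(n)}})$, even for
$k=4$ and $f=1$.
\end{theorem}

Under $\App$, more than $n$ members of a committee may contribute to its score, so
Theorem~\ref{thm:fpt} does not apply. A standard block-structured integer program
covers this case.

\begin{proposition}[\app]\label{prop:app}
\SCE{\egal}{\App} is solvable in time $\Os(2^{O(n^2\log n)})$.
\end{proposition}

\section{The Case of Mixed Aggregation}\label{sec:mixed}

In the previous section, the objective split into one profit per candidate once the
plan was fixed. This fails for a sum of minima, where it matters which candidates sit
together. We show that three rankings can encode an arbitrary exact cover instance in
this way.

\begin{theorem}\label{thm:hard}
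\SCE{\util}{\eCC} is NP-hard for $n=3$, $k=3$, and $f=1$.
\end{theorem}

We reduce from \textsc{Exact Cover}, which asks whether a family of nonempty sets has
a subfamily that partitions the universe~\cite{GJ}. We first allow arbitrary utilities,
and call $\min_{i\in[3]}u_i(W)$ the \emph{score} of $W$. Afterwards we pass to rankings.

\begin{lemma}\label{lem:cardinal}
From an instance of \textsc{Exact Cover}, one can construct in polynomial time a set of
candidates, polynomially bounded nonnegative integer utilities for three voters, and
an integer $P\ge1$ with the following properties.
\begin{enumerate}
\item[(i)] If an exact cover exists, then the candidates can be partitioned into sets
of size at most three with total score $P$.
\item[(ii)] If some family of disjoint nonempty sets of candidates has total score at
least $P$, then an exact cover exists.
\end{enumerate}
\end{lemma}

\begin{proof}
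We may assume that there are exactly $H=2^h$ elements and $H$ sets, with $h\ge1$. To
achieve this, add new elements and one set consisting of them, and then duplicate sets.
Number both the elements and the sets from $0$ to $H-1$, and identify them with their
numbers.

We build a network that connects each set to its elements. We then give the candidates
prices such that a total score of $P$ requires every candidate to contribute its full
price. This will force candidates to move along the arcs of the network.

\paragraph{The Network.}
There are layers $\ell=0,\dots,2h$. Layer $\ell$ has the nodes $(\ell,j)$ with
$0\le j<N_\ell$, where $N_\ell=2^{h+\ell}$ for $\ell\le h$ and $N_\ell=2^{3h-\ell}$ for
$\ell\ge h$. For each color $i\in\{1,2\}$, define strictly increasing maps on the
integers by
\[
 \psi_{\ell,i}(j)=
 \begin{cases}
  j-(i-1)N_{\ell-1} & \text{if }1\le\ell\le h,\\
  2j+i-1 & \text{if }h<\ell\le2h.
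 \end{cases}
\]
Draw an arc of color $i$ from $(\ell,j)$ to $(\ell-1,\psi_{\ell,i}(j))$ whenever the
latter is a node. Thus a node above layer $h$ has two outgoing arcs, which append a bit
to $j$. A node in layers $1,\dots,h$ has one, which removes the leading bit of $j$.
Finally, for every set $S$ and every element $e\notin S$, delete the arc leaving
$(h,S\cdot H+e)$.

Let $T_S$ consist of all nodes and arcs reachable from $(2h,S)$. Down to layer $h$, it is
a binary tree with the leaves $(h,S\cdot H+e)$ for $0\le e<H$. For each $e\in S$, it
continues with a path to $(0,e)$, and all nodes on this path have $j\equiv e\pmod H$.
Therefore $T_S$ is a tree directed away from its root, and it contains $(0,e)$ if and
only if $e\in S$. Moreover, the trees of disjoint sets share no node.

\paragraph{Potentials.}
For $i\in\{1,2\}$ and all integers $j$, put
\[
 p_i(0,j)=3H^2+j,\qquad
 p_i(\ell,j)=p_1\big(\ell-1,\psi_{\ell,i}(j)\big)+p_2\big(\ell-1,\psi_{\ell,i}(j)\big).
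\]
By definition,
\begin{equation}\label{eq:arc}
 p_i(v)=p_1(w)+p_2(w)\qquad\text{for every arc }v\to w\text{ of color }i.
\end{equation}
By induction, $p_i(\ell,j)$ is strictly increasing in $j$. It is a sum of $2^\ell$ terms
$3H^2+j'$, where each $j'$ arises from $j$ by applying one map from each of the layers
$\ell,\dots,1$. Suppose that $(\ell,j)$ is a node. The maps above layer $h$ keep the index
in $[0,H^2)$, and the others subtract at most $N_0+\dots+N_{h-1}<H^2$ in total. Hence
$|j'|<H^2$, and
\[
 2^{\ell+1}H^2<p_i(\ell,j)<2^{\ell+2}H^2\le4H^4 .
\]
So $p_1$ and $p_2$ are positive, polynomially bounded, and strictly increasing in the
lexicographic order of the nodes.

Put $p_3=p_1$, and let $s(v)=p_1(v)+p_2(v)+p_3(v)$ be the \emph{level} of node $v$.
Distinct nodes have distinct levels. For $i\in[3]$, let $\bar p_i$ be the piecewise
linear function on $[0,\max_vs(v)]$ that interpolates $\bar p_i(0)=0$ and
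$\bar p_i(s(v))=p_i(v)$. Each $\bar p_i$ is strictly increasing, and
\begin{equation}\label{eq:sum}
 \bar p_1(s)+\bar p_2(s)+\bar p_3(s)=s .
\end{equation}

\paragraph{Candidates.}
Every node $v$ has an \emph{anchor} $z_v$. Every node $v$ outside layer $0$ has two
\emph{tokens} $t_{v,1}$ and $t_{v,2}$. The token $t_{v,i}$ is \emph{bound for} $w$ if
there is an arc $v\to w$ of color $i$, and it is \emph{free} if $v$ has no outgoing arc
of that color. Every node $v$ in layer $2h$ also has a \emph{starter} $x_v$. The second
column below gives the utilities.
\begin{center}\small
\begin{tabular}{llll}
\toprule
candidate & utilities & price & best levels, with voters served\\
\midrule
$z_v$ & $u_3=s(v)$, $u_1=u_2=0$ & $p_3(v)$ & $s(v)$: $\{3\}$\\
$t_{v,i}$, bound for $w$ & $u_i=s(v)$, $u_{3-i}=s(w)$, $u_3=0$ & $p_i(v)$
 & $s(v)$: $\{i\}$;\quad $s(w)$: $\{1,2\}$\\
$t_{v,i}$, free & $u_i=s(v)$, $u_{3-i}=u_3=p_i(v)$ & $p_i(v)$
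 & $s(v)$: $\{i\}$;\quad $u_3$: $\{1,2,3\}$\\
$x_v$ & $u_1=u_2=s(v)$, $u_3=p_1(v)+p_2(v)$ & $p_1(v)+p_2(v)$
 & $s(v)$: $\{1,2\}$;\quad $u_3$: $\{1,2,3\}$\\
\bottomrule
\end{tabular}
\end{center}
We explain the other columns. Candidate $c$ \emph{serves} voter $i$ at level $s$ if
$u_i(c)\ge s$. Let
\[
 \kappa(c,s)=\sum_{i\,:\,u_i(c)\ge s}\bar p_i(s).
\]
The \emph{price} of $c$ is $\max_s\kappa(c,s)$, and the maximizers are its \emph{best
levels}. The functions $\bar p_i$ are strictly increasing, so a best level must be one
of the positive utilities of $c$. Evaluating $\kappa$ at these utilities
with~\eqref{eq:arc} and~\eqref{eq:sum} gives the table. All prices are positive integers.
Let $P$ be their sum.

\paragraph{Tight Sets.}
If a set $W$ has score $s$, then every voter is served by a member of $W$ at level $s$.
Therefore
\begin{equation}\label{eq:dual}
 s=\sum_{i\in[3]}\bar p_i(s)\le\sum_{c\in W}\kappa(c,s)\le\sum_{c\in W}\mathrm{price}(c).
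\end{equation}
Call $W$ \emph{tight} if equality holds throughout. A family of disjoint nonempty sets
has total score at least $P$ if and only if it partitions all candidates into tight sets,
and then its total score is exactly $P$.

In a tight set, the score $s$ is a best level of every member. In particular $s>0$, so
all $\bar p_i(s)$ are positive, and every voter is served by exactly one member. By the
table, the member serving voter~$3$ either serves everybody or is an anchor $z_v$, in
which case $s=s(v)$. So a tight set is one of the following:
\begin{enumerate}
\item a single free token or a single starter;
\item a triple $\{z_v,t_{v,1},t_{v,2}\}$;
\item a pair consisting of $z_v$ and either the starter $x_v$ or a token bound for $v$.
\end{enumerate}
The table also shows that each of these sets is tight.

\paragraph{Correctness.}
For (i), take an exact cover. The trees $T_S$ of its sets share no node, and together
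they contain all of layer $0$. In each of these trees, pair the anchor of the root with
its starter, and pair every other anchor with the token of the tree arc entering its
node. Every arc that leaves a node of $T_S$ belongs to $T_S$, so this uses each bound
token of these nodes exactly once. Every node outside the trees has two tokens and forms
its own triple. Only free tokens and starters remain, and we make them singletons. This
is a partition into tight sets.

For (ii), take a partition into tight sets, and call $v$ \emph{active} if $z_v$ lies in a
pair. We make three observations.
\begin{itemize}
\item Every node in layer $0$ is active, since it has no tokens.
\item If $v$ is active and $v\to w$ is an arc, then the token of this arc is not in the
triple of $v$. So it is paired with $z_w$, and $w$ is active. As $z_w$ has only one
partner, at most one arc enters $w$ from an active node.
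\item If $w$ is active and is not in layer $2h$, then $z_w$ is paired with the token of
some arc $v\to w$. So $z_v$ is not in its triple, and $v$ is active.
\end{itemize}
Consequently, each node $(0,e)$ is reachable from exactly one active node $(2h,S)$. The
sets $S$ for which $(2h,S)$ is active therefore form an exact cover.
\end{proof}

Utilities that come from a ranking have no gaps. We cannot just fill the gaps with
dummy candidates, because three dummies, one for each voter, would form a good
committee. We fill them instead with candidates that are too valuable elsewhere to be
used at these positions.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take the instance from Lemma~\ref{lem:cardinal} and triple the number of candidates by
adding candidates whose utilities are all zero. Call the resulting candidates
$c_1,\dots,c_N$ \emph{main} candidates. Property (ii) still holds. In (i), we can now pad
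the sets to obtain a partition into triples with total score $P$.

\paragraph{Removing Ties.}
Let $M=N^2+1$ and $\hat u_i(c_j)=Mu_i(c_j)+j$, and let $R$ be the largest of these
numbers. For each voter, they are positive and distinct. A set of score $s$ has new score
between $Ms$ and $Ms+N$. A disjoint family has at most $N$ sets and $N^2<M$. So its new
total score is at least $MP$ if and only if its old total score is at least $P$.

\paragraph{The Rankings.}
Let $G=3(N+1)R$. The \emph{height} of a candidate in vote $i$ is $7G+1-\pos_i(c)$. The
height of a committee is the minimum, over the voters, of the largest height of a member.
It equals the $\eCC$ score minus the constant $m-7G-1$, so we work with heights.

Add a \emph{guard} $g_{i,s}$ for every $i\in[3]$ and every integer $s$ with $G<s\le7G$.
Vote $i$ is built as follows.
\begin{itemize}
\item Each guard $g_{i,s}$ has height $s$, and each main candidate $c$ has height
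$\hat u_i(c)\le R$.
\item The $G-N$ unused heights in $[G]$ go to distinct guards $g_{i',s}$ with $s>6G$, where
$i'=(i\bmod3)+1$.
\item All other candidates follow in any order, at heights at most $0$.
\end{itemize}
Set $k=3$, $f=1$, and $\tau=m/3=N/3+6G$. A feasible series is then an ordered partition of
all candidates into triples. We ask for total height at least $\Gamma+MP$, where
$\Gamma=\sum_{s=G+1}^{7G}s$. The construction has polynomial size.

\paragraph{Correctness.}
If an exact cover exists, then the triples $\{g_{1,s},g_{2,s},g_{3,s}\}$ and the triples of
main candidates from (i) reach the target.

Conversely, take a partition that reaches the target. Charge $s/3$ for the guard
$g_{i,s}$, and let the \emph{surplus} of a triple be its height minus the charges of its
guards. The charges sum to $\Gamma$, so the total surplus is at least $MP>0$. There are
four kinds of triples.
\begin{enumerate}
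\item The triple has no guard. Its surplus is its new score, which is at most $R$. There
are fewer than $N$ such triples.
\item The triple has height above $G$. Then it is $\{g_{1,s_1},g_{2,s_2},g_{3,s_3}\}$, and
its surplus is $\min_is_i-(s_1+s_2+s_3)/3\le0$.
\item The triple has a guard and height at most $R$. Its surplus is below $R-G/3=-NR$.
\item The triple has height in $(R,G]$. In every vote, these heights belong to guards with
charge above $2G$. So the surplus is below $-G<-NR$.
\end{enumerate}
A single triple of the third or fourth kind would make the total surplus negative. Hence
there is none, and the triples without guards have total new score at least $MP$. By
(ii), an exact cover exists.
\end{proof}

In the other mixed variant, a minimum of sums, numbers can be encoded directly. The same
is true for the egalitarian Borda variant.

\begin{theorem}[\app]\label{thm:egalhard}
For $k=3$ and $f=1$, \SCE{\egal}{\CC} is NP-hard for $n=3$, and \SCE{\egal}{\Borda} is
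NP-hard for $n=2$.
\end{theorem}

For both Chamberlin--Courant variants, the third voter is needed unless
$\mathrm{P}=\mathrm{NP}$. This completes Theorem~\ref{thm:main}.

\begin{proposition}[\app]\label{prop:two}
\SCE{\util}{\eCC} and \SCE{\egal}{\CC} are polynomial-time solvable if $n\le2$ or $k\le2$,
for arbitrary $f$ and $\tau$.
\end{proposition}

Finally, rounding the utilities brings both variants back within reach of
Theorem~\ref{thm:fpt}.

\begin{corollary}[\app]\label{cor:apx}
For $0<\varepsilon<1$, the optimal quality in \SCE{\util}{\eCC} and in \SCE{\egal}{\CC} can
be approximated within a factor of $1-\varepsilon$ in time
$\Os(2^{2^{O(n^2/\varepsilon)}})$.
\end{corollary}

\section{Conclusions and Future Directions}

We classified the successive committee problems of~\cite{BKN,JK} with respect to the
number of voters. For Chamberlin--Courant scores on rankings, and assuming
$\mathrm{P}\ne\mathrm{NP}$, fixed-parameter tractability holds exactly when voters and
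time steps are aggregated alike. Our double-exponential algorithm establishes this
classification, and we do not expect it to be practical as it stands.

Two questions seem worth pursuing. Under Proportional Approval Voting, the number of
members that contribute to the score is not bounded in terms of $n$, so our reduction to
$k\le2n$ fails. We do not know whether the utilitarian problem for this score is
fixed-parameter tractable for $n$. We have also not addressed the target quality $\eta$,
the second parameter proposed in~\cite{JK}.

\appendix
\begin{center}{\LARGE\bfseries Appendix}\end{center}

\section{Uniform Aggregation or Approval Ballots}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
As in other double-exponential lower bounds~\cite{CPP}, we compress an NP-hard problem so
that the parameter becomes logarithmic. In \textsc{3-Dimensional Matching}~\cite{GJ}, we
are given disjoint sets $E_1,E_2,E_3$ of size $N\ge2$ and a set
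$T\subseteq E_1\times E_2\times E_3$, and we seek $N$ disjoint triples of $T$. Give the
elements of each $E_g$ distinct codes of $\ell=\lceil\log_2N\rceil$ bits. Set $k=4$, $f=1$,
and $\tau=N$.

\paragraph{Approvals.}
The candidates are $E_1\cup E_2\cup E_3\cup T$. For each of these four classes, one voter
approves exactly that class. For each $g\in[3]$, $j\in[\ell]$, and $a\in\{0,1\}$, one voter
approves the elements of $E_g$ whose $j$-th bit is $a$, as well as the triples whose $g$-th
element has $j$-th bit $1-a$. This gives $n_0=6\ell+4$ voters.

A size-four committee that covers the first four voters has one member from each class.
It then covers both voters for $(g,j)$ if and only if its element of $E_g$ and the $g$-th
element of its triple agree in bit $j$. So a committee covers everybody if and only if it
consists of a triple and the three elements of that triple. Hence the matching exists if
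and only if there are $N$ disjoint committees that cover everybody.

This settles $\AppCC$, with $\eta=n_0$ for $\egal$ and $\eta=Nn_0$ for $\util$. For $\trCC$,
add voters who approve nobody until $n=\lfloor n_0/\gamma\rfloor$. Then
$n_0-1<\gamma n\le n_0$, and we take $\eta=1$ and $\eta=N$, respectively.

\paragraph{Rankings.}
Let $m_0$ be the number of candidates above. Replace each of the $n_0$ voters by five
copies, so that $n=5n_0$, and let $L=Nnm_0$. Each copy ranks its approved candidates first,
then new dummy candidates of its own up to position $L$, and then everybody else.

If a committee covers all original voters, then every copy has a member of it among its
top $m_0$ positions. Conversely, suppose that every copy has a member among its top $L$
positions. The committee has only four members, so for each original voter it misses all
dummies of some copy. It therefore contains a candidate approved by that voter.

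Thus the matching exists if and only if some series has $\egal$ quality at least $m-L$
under $\eCC$. For $\CC$, consider the sum of the best positions over all copies and all
committees. A matching makes this sum at most $Nnm_0=L$, and if the sum is at most $L$,
then so is each term. So the matching exists if and only if some series has $\util$
quality at least $Nnm-L$.

All these instances have size $N^{O(1)}$, and $n=O(\log N)=O(\log m)$. An
$\Os(2^{2^{o(n)}})$-time algorithm would solve \textsc{3-Dimensional Matching} in time
$\Os(2^{N^{o(1)}})$. Since 3-SAT reduces to this problem in polynomial time, that would
contradict ETH.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:app}]
For $a\in\{0,\dots,n\}$, let $m_a$ be the number of candidates with exactly $a$ approvals.
We need $q+1$ disjoint committees of score at least $\eta$. Equivalently, we need integers
$x_{j,a}\ge0$ with
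\[
 \sum_jx_{j,a}\le m_a\ \text{ for all }a,\qquad
 \sum_ax_{j,a}=k\ \text{ and }\ \sum_aa\,x_{j,a}\ge\eta\ \text{ for all }j\in[q+1].
\]
After adding slack variables to every block $j$, this is an $N$-fold integer program: all
blocks have the same coefficients, there are $\rho=n+1$ global equations and $\sigma=2$
equations per block, and coefficients have absolute value at most $\Delta=n$. Such programs
are solvable in time $\Os((\rho\sigma\Delta)^{O(\rho^2\sigma+\rho\sigma^2)})$~\cite{EHK}.
\end{proof}

\section{Mixed Aggregation}

\begin{proof}[Proof of Theorem~\ref{thm:egalhard}]
Both source problems below are NP-hard with numbers given in unary~\cite{GJ}.

\paragraph{Chamberlin--Courant.}
In \textsc{Numerical 3-Dimensional Matching}, we are given three lists
$(a_{i,j})_{j\in[N]}$, $i\in[3]$, of numbers in $[Z]$ with total sum $NZ$. We must form $N$
disjoint triples, each with one number from each list and with sum exactly $Z$. By the
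condition on the total, it is equivalent to require sum at most $Z$. Let
\[
 M=3N+1,\quad R=MZ+3N,\quad G=R+N+1,\quad D=G+R,\quad B=3G+R .
\]
Create a candidate $c_{i,j}$ at position $G+Ma_{i,j}+j$ of vote $i$. Within each vote, these
positions are distinct and lie in $(G,D]$. Each vote has $F=D-N$ other positions in $[D]$,
which we call open. Create $F$ \emph{fillers}. The $\ell$-th filler takes the $\ell$-th open
position in votes $1$ and $3$, and the $(F+1-\ell)$-th in vote $2$. Add $2F$ further
candidates. In each vote, all candidates not yet placed come after position $D$.

Let the \emph{cost} of a committee be the sum of the three voters' best positions in it.
Set $\tau=N+F$ and $\eta=3m-B$, so that every committee must have cost at most $B$.

The $\ell$-th open position is at most $\ell+N$. So any committee with a filler has cost at
most
\[
 (\ell+N)+(F+1-\ell+N)+D=2D+N+1=B .
\]
In a committee without fillers, all best positions exceed $G$. If one of them exceeds $D$,
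then the cost exceeds $2G+D=B$. Otherwise the committee is
$\{c_{1,j_1},c_{2,j_2},c_{3,j_3}\}$, and its cost is $3G+M\sum_ia_{i,j_i}+\sum_ij_i$. This is
at most $B$ if and only if $\sum_ia_{i,j_i}\le Z$.

A matching thus gives $N$ committees, and each filler together with two further candidates
gives one more. Conversely, at least $N$ committees of a solution have no filler, and they
form a matching.

\paragraph{Borda.}
In \textsc{3-Partition}, we must partition numbers $a_1,\dots,a_{3N}\in[Z]$ with total sum
$NZ$ into triples of sum at most $Z$. Let $M=18N+1$ and $B=MZ+18N$. Candidate $c_j$ has
position $Ma_j+j$ in the first vote and position $j$ in the second. Fill the other positions
in $[B]$ of each vote with new dummies, which the other vote ranks after position $B$.

Set $\tau=N$ and $\eta=6m-B$. A size-three committee has score at least $\eta$ if and only if
the six positions of its members sum to at most $B$. This excludes all dummies. For a triple
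$\{c_j:j\in J\}$, the sum is $M\sum_{j\in J}a_j+2\sum_{j\in J}j$, which is at most $B$ if and
only if $\sum_{j\in J}a_j\le Z$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Let $\beta$ be the score in question. For $k=1$, it is optimal to let each of the $q$
highest-scoring candidates serve for $f$ steps and the next one for $r$ steps.

Let $k\ge2$. Since $n\le2$ or $k=2$, the score of a committee is the largest score of a pair
of its members. Consider the complete graph on $C$ in which the edge $\{c,c'\}$ has weight
$\beta(\{c,c'\})$. As $m\ge k(q+1)$, the egalitarian problem asks for a matching with $q+1$
edges of weight at least $\eta$ each.

For the utilitarian problem, compute matchings $A$ and $A'$ of maximum weight among those with
exactly $q+1$ and exactly $q$ edges. Let $\mu$ and $\mu'$ be their weights. The odd entries of
a chain are pairwise disjoint, and so are the even entries. Hence no $k$-chain has value above
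$r\mu+(f-r)\mu'$.

Some component $Q$ of the symmetric difference $A\triangle A'$ is a path with one more edge
from $A$ than from $A'$. The matchings $A\triangle Q$ and $A'\triangle Q$ have $q$ and $q+1$
edges, and their weights sum to $\mu+\mu'$. So $A\triangle Q$ has weight $\mu'$.

List the edges of $Q$ in order, and then list each edge of $A\setminus Q$ twice in a row. This
is a $2$-chain on $2(q+1)$ candidates. Its odd entries form $A$, and its even entries form
$A\triangle Q$. For each $j\in[q+1]$, add the same $k-2$ unused candidates to entry $2j-1$ and,
if it exists, to entry $2j$. The resulting $k$-chain attains the upper bound, and
Lemma~\ref{lem:chain} finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:apx}]
By Proposition~\ref{prop:two}, we may assume $k\ge3$, so $q+1\le m/2$. Let
$a=\lfloor m/(2n)\rfloor$. Each voter has utility below $a$ for exactly $a$ candidates. So at
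least $m/2$ candidates have utility at least $a$ for every voter. Putting one of them in each
of $q+1$ disjoint committees shows that the optimum is at least $\tau a$ for
\SCE{\util}{\eCC} and at least $na$ for \SCE{\egal}{\CC}.

Round all utilities down to multiples of $\delta=\max\{1,\lfloor\varepsilon a\rfloor\}$. Each
utility drops by at most $\delta-1\le\varepsilon a$, so the optimum drops by at most an
$\varepsilon$ fraction. Only $O(m/\delta)=O(n/\varepsilon)$ distinct utility values remain.

For each voter $i$ and each remaining value $s$, create an approval voter who approves the
candidates whose rounded utility for $i$ is at least $s$. The rounded score of a committee is a
nonnegative, nondecreasing function of the set of new voters that it covers. So is the indicator
that this score reaches a given target. Both are representation scores with
$O(n^2/\varepsilon)$ voters. We find the rounded optimum by binary search, using
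Theorem~\ref{thm:fpt} directly in the utilitarian case, and as in Corollary~\ref{cor:fpt} in the
egalitarian case.
\end{proof}

\end{document}
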